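# Feasibility Cuts in Networks: The Facet Criterion from a Single Flow

Claude

*Autonomous unpublished manuscript*

Wallace and Wets proved that a directed cut in a connected, uncapacitated network gives a facet of the cone of feasible external flows exactly when both sides of the cut are connected. We prove this by examining one flow, which sends a unit along every arc outside the cut. The proof uses no rank or dimension count, no spanning trees and no feasibility theorem. For each facet it also produces an integer vector that violates the corresponding cut inequality and no other. A change of flow extends the criterion to connected networks with positive, possibly infinite, capacities.

*Subject classifications:* Networks: feasibility and facets. Programming: stochastic, induced constraints.

---

When the second stage of a stochastic program is a network flow problem, the first-stage decision must lead to supplies and demands that the network can serve. The theorem of Gale [1] and Hoffman [2] expresses this requirement through inequalities attached to cuts. Many of these may be superfluous, and one would like to recognize them from the network alone.

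Wallace and Wets [7, Theorem 12] did so for uncapacitated networks, and later treated the capacitated case [8]. The harder half of the proof in [7] uses four lemmas to rule out the ways in which other cut inequalities could add up to a given one. Related results are known for root polytopes. Kálmán and Postnikov [3, Proposition 3.6] obtain facets from minimal directed cuts of bipartite graphs by means of two-component forests. Setiabrata [6] treats acyclic directed graphs. Numata, Takahashi and Tamaki [4] allow directed circuits and work from a dimension formula.

Our aim is a proof that starts from the definitions and needs neither a case analysis of combinations nor a dimension formula. Its ingredients are old. The splitting in Proposition 1 is that of [7, Propositions 5 and 6], where the first case is traced to Prékopa and Boros. Looking for a point at which only one inequality is tight is a standard polyhedral device; see [5, Chapter 8]. Propagating equal node potentials along arcs is also standard. The simplification comes from choosing a point for which one such propagation settles both the facet property and irredundancy.

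Section 1 contains the whole proof. Section 2 compares it with the shortest alternative known to us, and Section 3 adds capacities. Appendix A gives an example.

We first fix the terminology. The network is finite and has node set $\mathcal N=\{1,\dots,n\}$. Parallel arcs and directed circuits are allowed. The network is assumed connected, and connectedness always disregards the directions of the arcs. An arc $k\sim(i,j)$ has the column $a_k=e_i-e_j$ in the incidence matrix $E$, and

$$\operatorname{pos}E=\{Ey\mid y\ge 0\}.$$

Write $\beta(W)=\sum_{i\in W}\beta(i)$, and call $\beta$ *balanced* if $\beta(\mathcal N)=0$. Every vector in $\operatorname{pos}E$ is balanced. Deleting the row of a slack node, as in [7], is a linear isomorphism on the balanced vectors, so it does not affect the results.

A row vector $\pi$ is *valid* if $\pi a_k\le0$ for all $k$. The *faces* of $\operatorname{pos}E$ are the sets $\{\beta\in\operatorname{pos}E\mid\pi\beta=0\}$ with $\pi$ valid. A face is *proper* if it differs from $\operatorname{pos}E$. As usual, a *facet* is a maximal proper face [5, Section 8.4].

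For $\emptyset\ne Y\ne\mathcal N$, let $Q^+(Y)$ be the set of arcs leaving $Y$ and $Q^-(Y)$ the set entering it. Their union is the *cut* $Q(Y)$, which is nonempty because the network is connected. The *sides* of the cut are the subnetworks induced by $Y$ and by $\mathcal N\setminus Y$. We call such a set $Y$ *closed* if $Q^+(Y)=\emptyset$.

## 1. Facet Recognition

For a closed set $Y$ we have

$$a_k(Y)=\begin{cases}-1&\text{if }k\in Q(Y),\\ \phantom{-}0&\text{otherwise.}\end{cases}\tag{1}$$

Thus the *cut inequality* $\beta(Y)\le0$ holds on $\operatorname{pos}E$, and

$$\Phi(Y)=\{\beta\in\operatorname{pos}E\mid\beta(Y)=0\}$$

is a proper face.

**Definition.** The cut inequality of a closed set $Y$ is *irredundant* if some balanced vector violates it while satisfying the cut inequalities of all other closed sets.

We begin with the cuts that can be discarded.

**Proposition 1.** *Let $Y$ be closed, and suppose that a side of its cut is disconnected. Then, on balanced vectors, its inequality is the sum of two other cut inequalities, and $\Phi(Y)$ is not a facet.*

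**Proof.** Partition the disconnected side into nonempty sets $Z_1,Z_2$ with no arc between them. Put $W_i=Z_i$ if that side is $Y$, and $W_i=\mathcal N\setminus Z_i$ otherwise. In both cases $W_i\neq Y$, and

$$Q^\pm(Y)=Q^\pm(W_1)\sqcup Q^\pm(W_2),\qquad \beta(Y)=\beta(W_1)+\beta(W_2)\quad\text{for balanced }\beta.\tag{2}$$

So $W_1$ and $W_2$ are closed, and the first claim follows. It also follows that $\Phi(Y)$ is contained in the proper face $\Phi(W_1)$. The column of any arc in $Q(W_2)$ shows, by (1), that this inclusion is strict. ■

The converse takes the place of Proposition 7 and Lemmas 8–11 of [7].

**Proposition 2.** *Let $Y$ be closed, and suppose that both sides of its cut are connected. Then $\Phi(Y)$ is a facet, and the cut inequality of $Y$ is irredundant.*

**Proof.** Consider the point

$$z=\sum_{k\notin Q(Y)}a_k\in\Phi(Y).$$

Let $\pi$ be valid with $\pi z=0$. The terms $\pi a_k$ of this sum are nonpositive, so all of them vanish. Thus $\pi$ agrees at the two ends of every arc outside the cut. By connectedness it has one value $p$ on $Y$ and one value $q$ on $\mathcal N\setminus Y$, and so $\pi\beta=(p-q)\beta(Y)$ for balanced $\beta$. The only faces containing $z$ are therefore $\Phi(Y)$ and $\operatorname{pos}E$. Hence $\Phi(Y)$ is a facet.

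Now choose $\ell\in Q(Y)$ and put $\beta^*=z-a_\ell$. This vector is balanced, and $\beta^*(Y)=1$. Let $W\ne Y$ be closed. Since $\ell$ leaves $\mathcal N\setminus Y$, we also have $W\ne\mathcal N\setminus Y$. The indicator vector of $W$ is thus valid and nonconstant on at least one side, so $z(W)<0$ by the first paragraph. As $z$ is integral, (1) gives

$$\beta^*(W)=z(W)-a_\ell(W)\le-1+1=0.\qquad■$$

Together, the two propositions give the theorem of Wallace and Wets.

**Theorem 3.** *In a connected, uncapacitated network, let $\emptyset\ne Y\ne\mathcal N$ and $Q^+(Y)=\emptyset$. The following are equivalent.*

*(a) The subnetworks induced by $Y$ and by $\mathcal N\setminus Y$ are both connected.*

*(b) The inequality $\beta(Y)\le0$ defines a facet of $\operatorname{pos}E$.*

*(c) The inequality $\beta(Y)\le0$ is irredundant.*

The arguments in [7] are phrased in terms of *domination*, that is, of writing an inequality as a nonnegative combination of others. This reading is covered as well. Proposition 1 exhibits such a combination when (a) fails, and $\beta^*$ excludes one when (a) holds.

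The sets $\mathcal N$ and $\emptyset$ are used in [7] to label the inequalities $\beta(\mathcal N)\le0$ and $-\beta(\mathcal N)\le0$. These define no proper faces, but they are listed there with the facets, and the same construction shows that neither can be dropped. Let $z$ be the sum of all the columns. Then $z(W)\le-1$ for every closed $W$. So $z+e_1$ violates only the first of the two inequalities, $z-e_1$ violates only the second, and both satisfy all cut inequalities.

For completeness we check that the theorem accounts for every facet.

**Proposition 4.** *Every facet of $\operatorname{pos}E$ equals $\Phi(Y)$ for exactly one closed set $Y$.*

**Proof.** Let the valid vector $\pi$ define the facet. It is nonconstant, since the facet is proper. Let $Y$ be the set of nodes at which $\pi$ is largest. Validity says that $\pi$ does not decrease along any arc, so $Y$ is closed, and $\pi a_k<0$ for $k\in Q(Y)$. If $y\ge0$ and $\pi Ey=0$, then $y$ vanishes on $Q(Y)$, and so $Ey\in\Phi(Y)$. By maximality the facet equals $\Phi(Y)$. Both sides are then connected, and the point $z$ of Proposition 2 lies in no $\Phi(W)$ with $W\ne Y$. ■

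## 2. Comparison with the Dimension Count

The shortest other proof known to us is the folklore dimension count, versions of which underlie [3] and [4]. It has three steps.

1. Identify $\Phi(Y)$ as the cone generated by the columns outside the cut.
2. Prove that an incidence matrix with $n$ nodes and $c$ components has rank $n-c$. Apply this with and without the cut to obtain the equivalence of (a) and (b).
3. Relate facets to irredundant inequalities to obtain (c). The usual route combines the Gale–Hoffman theorem with the theory of minimal linear descriptions, and checks that different cuts give different facets.

Section 1 keeps one observation from the proof of the rank formula: a potential that agrees across all arcs of a connected network is constant. The rest of that machinery is replaced by a vanishing sum of nonpositive terms, the subtraction of one column, and identity (2).

If one takes the rank formula for granted and wants only (b), the dimension count is also just a few lines long. The gain over it lies in the complete argument, which now needs no auxiliary theorem and reaches (c), the property used in preprocessing, directly.

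The certificate for (c) is also easy to compute. Delete all arcs of the cut but one, and reverse that one. Then $\beta^*(i)$ is the outdegree of node $i$ minus its indegree.

## 3. Capacitated Networks

We now show that the same argument yields the capacitated criterion treated in [8]. Give arc $k$ a capacity $0<u_k\le\infty$, and let

$$P=\{Ey\mid 0\le y\le u\}.$$

The faces of $P$ are the nonempty sets on which a linear function attains its maximum over $P$. Facets are again the maximal proper faces.

Call $W$ *admissible* if $\emptyset\ne W\ne\mathcal N$ and $c(W)=\sum_{k\in Q^+(W)}u_k$ is finite. Its cut inequality is $\sigma_W(\beta)\ge0$, where $\sigma_W(\beta)=c(W)-\beta(W)$. This holds on $P$, because

$$\sigma_W(Ey)=\sum_{k\in Q^+(W)}(u_k-y_k)+\sum_{k\in Q^-(W)}y_k.\tag{3}$$

The right-hand side is zero for some feasible $y$ and positive for others. Hence $\Phi(W)=\{\beta\in P\mid\sigma_W(\beta)=0\}$ is a proper face. Irredundancy is defined as before, with admissible sets in place of closed ones.

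**Theorem 5.** *In a connected network with capacities $0<u_k\le\infty$, let $Y$ be admissible. The following are equivalent: both sides of its cut are connected; $\Phi(Y)$ is a facet of $P$; its cut inequality is irredundant.*

**Proof.** Choose $y$ with $y_k=u_k$ on $Q^+(Y)$, $y_k=0$ on $Q^-(Y)$, and $0<y_k<u_k$ elsewhere. Then $z=Ey$ lies in $\Phi(Y)$.

Suppose that a side is disconnected, and form $W_1,W_2$ as in Proposition 1. The identities (2) did not use closedness. They show that $W_1$ and $W_2$ are admissible, and that $\sigma_Y=\sigma_{W_1}+\sigma_{W_2}$ on balanced vectors. Thus the inequality of $Y$ is redundant, and $\Phi(Y)\subseteq\Phi(W_1)$. Move the flow on one arc of $Q(W_2)$ slightly into the interior of its range. By (3), this gives a point of $\Phi(W_1)\setminus\Phi(Y)$, so $\Phi(Y)$ is not a facet.

Suppose that both sides are connected, and let $\pi\beta$ attain its maximum over $P$ at $z$. The flow on any arc $k\notin Q(Y)$ can be changed in either direction, so $\pi a_k=0$. As before, $\pi$ is constant on each side, and the only faces containing $z$ are $\Phi(Y)$ and $P$. Hence $\Phi(Y)$ is a facet.

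Taking $\pi$ to be an indicator vector shows that an admissible $W\ne Y$ with $\sigma_W(z)=0$ would have to be $\mathcal N\setminus Y$. This is impossible too, since $\sigma_Y(z)+\sigma_W(z)$ would then be the total capacity of the cut, which is positive. All other cut inequalities are therefore strict at $z$. For $s\in Y$, $t\notin Y$ and small $\varepsilon>0$, the balanced vector $z+\varepsilon(e_s-e_t)$ violates only the inequality of $Y$. ■

## Appendix A

Consider the uncapacitated network with five nodes and arcs $(1,2)$, $(1,3)$, $(2,4)$, $(3,4)$, $(2,5)$. The closed set $Y=\{3,4\}$ has the cut $\{(1,3),(2,4)\}$, and both sides are connected. With $\ell\sim(1,3)$, Proposition 2 gives

$$z=(1,0,1,-1,-1),\qquad\beta^*=(0,0,2,-1,-1).$$

Table I lists all closed sets. Only the inequality of $Y$ is tight at $z$, and only that inequality is violated by $\beta^*$.

**Table I. The Certificate for $Y=\{3,4\}$**

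| $W$ | Both sides connected | $z(W)$ | $\beta^*(W)$ |
|---|---|---|---|
| $\{4\}$ | yes | $-1$ | $-1$ |
| $\{5\}$ | yes | $-1$ | $-1$ |
| $\{3,4\}$ | yes | $0$ | $1$ |
| $\{4,5\}$ | no | $-2$ | $-2$ |
| $\{2,4,5\}$ | yes | $-2$ | $-2$ |
| $\{3,4,5\}$ | no | $-1$ | $0$ |
| $\{2,3,4,5\}$ | yes | $-1$ | $0$ |

## REFERENCES

1. D. Gale, 1957. A Theorem on Flows in Networks, *Pacific Journal of Mathematics 7*, 1073–1082.
2. A. J. Hoffman, 1960. Some Recent Applications of the Theory of Linear Inequalities to Extremal Combinatorial Analysis, *Proceedings of Symposia in Applied Mathematics 10*, 113–128.
3. T. Kálmán and A. Postnikov, 2016. Root Polytopes, Tutte Polynomials, and a Duality Theorem for Bipartite Graphs, arXiv:1602.04449.
4. Y. Numata, Y. Takahashi and D. Tamaki, 2022. Faces of Directed Edge Polytopes, arXiv:2203.14521.
5. A. Schrijver, 1986. *Theory of Linear and Integer Programming*, Wiley, Chichester.
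6. L. Setiabrata, 2020. Faces of Root Polytopes, arXiv:2001.05191.
7. S. W. Wallace and R. J-B Wets, 1989. Preprocessing in Stochastic Programming: The Case of Uncapacitated Networks, *ORSA Journal on Computing 1*, 252–270.
8. S. W. Wallace and R. J-B Wets, 1993. The Facets of the Polyhedral Set Determined by the Gale–Hoffman Inequalities, *Mathematical Programming 62*, 215–222.
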